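# A short convergence proof for the hybrid Bregman alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the convergence theorem of Tu, Zhang, Gao and Feng for the hybrid Bregman alternating direction method of multipliers, a method for linearly constrained difference-of-convex problems. The theorem states that, under their standing assumptions and parameter conditions, a bounded sequence of iterates has finite length and converges to a critical point whenever their potential function is a Kurdyka–Łojasiewicz function. We keep these hypotheses unchanged, and the concave part may be nonsmooth. The idea is to use a free variable of the potential function to raise each new iterate to the preceding energy level. At the raised point, the Kurdyka–Łojasiewicz inequality bounds the step by a single telescoping difference. No recursion among step lengths is needed, and one argument covers both the subgradient and the proximal version of the method.

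**Keywords** Linearly constrained difference-of-convex problems · Bregman distance · Alternating direction method of multipliers · Kurdyka–Łojasiewicz function · Finite length

## 1 Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the standard inner product and norm of $\mathbb R^d$. We are concerned with the linearly constrained difference-of-convex (DC) problem

$$\min_{x,y}\ f_1(x)-f_2(x)+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1}$$

Here $f_1,f_2:\mathbb R^{n_1}\to\mathbb R$ are convex, $g:\mathbb R^{n_2}\to\mathbb R$ is convex and smooth, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. Such models occur in sparse recovery and image restoration [13,14].

The alternating direction method of multipliers (ADMM) treats the two blocks of (1) in turn. For nonconvex objectives, convergence of its iterates is usually derived from the Kurdyka–Łojasiewicz (KL) property, see [7] for ADMM and [15] for its Bregman variant. Sun et al. [13] made the subproblems for (1) convex by linearizing $-f_2$. Their general convergence theorem requires $\nabla f_2$ to be Lipschitz continuous.

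For unconstrained DC problems, Wen et al. [16] added extrapolation to the proximal DC algorithm. Liu et al. [8] analyzed that method for nonsmooth $f_2$ through a potential function containing the conjugate $f_2^*$, and Banert and Boţ [3] handled the concave part by a proximal step. Tu et al. [14] combined these ideas into the hybrid Bregman ADMM, recalled as Algorithm 1 below. Later, Pham et al. [10] studied a multi-block method under weaker convexity assumptions. Their method uses neither extrapolation nor a proximal step on $f_2^*$, so it does not include Algorithm 1.

The main result of Tu et al. [14, Theorem 2] concerns the iterates $\omega_k=(x_k,y_k,\lambda_k)$. Suppose that Assumption 1 below holds, that two constants $b_1,b_2$ are positive, that $\{\omega_k\}$ is bounded, and that a certain potential function $\Theta$ is a KL function. Then $\{\omega_k\}$ has finite length and converges to a critical point.

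Their proof, like that of [8], follows the scheme of [2,5]. In this scheme a subgradient at an iterate is bounded by *earlier* steps, while the KL inequality compares it with the *next* decrease of the potential. The mismatch produces a recursion among step lengths. In [14] the recursion involves four consecutive steps and is treated separately for the two versions of the method. For gradient flows and explicit descent methods there is no mismatch, and the argument of Łojasiewicz [9] telescopes at once, see Absil et al. [1] and Bolte and Pauwels [4]. This suggests a question: can that direct argument be applied to Algorithm 1, with the same $\Theta$ and the same hypotheses?

We show that it can. We construct points $z_k$ such that

$$\operatorname{dist}(0,\partial\Theta(z_k))^2+\|\omega_{k+1}-\omega_k\|^2\le C\,\big(\Theta(z_k)-\Theta(z_{k+1})\big). \tag{2}$$

The function $\Theta$ contains a term $\frac{\theta_1}{2}\|x-\tilde x\|^2$, in which $\tilde x$ is normally the previous iterate. We instead treat $\tilde x$ as a slack variable, and choose it so that the value of $\Theta$ at the new iterate equals the energy *before* the step. Since the term is quadratic, this changes the subgradient only by a multiple of the square root of the energy decrease, which is what (2) allows.

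The potential function and the four block estimates in Lemma 2 come from [14]. Weighting an energy so that its decrease controls two consecutive steps is customary for inertial methods, see e.g. [6]. Slack terms of the form $|t|^\tau$ have been used to absorb errors in KL analysis, see Xu et al. [17, Sect. 2] and the references there. The framework of [17] also allows the decreasing sequence to differ from the function values, with prescribed decay rates for the discrepancy. Our contribution is the choice of slack that yields (2), and the proof that results from it. Only textbook facts from convex and variational analysis are used without proof.

## 2 Preliminaries

This section fixes the notation, collects the standard facts we need, and gives the argument of Łojasiewicz in a form suited to (2).

First, let $h$ be a proper closed convex function. Its conjugate $h^*$ is proper, closed and convex, and $\xi\in\partial h(z)$ if and only if $z\in\partial h^*(\xi)$ [11, Theorems 12.2 and 23.5]. If $h$ is finite everywhere, then $\partial h$ has nonempty values and maps bounded sets to bounded sets [11, Theorem 24.7].

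The *convex parameter* of $h$ is the largest $\upsilon\ge0$ such that $h(z')\ge h(z)+\langle\xi,z'-z\rangle+\frac\upsilon2\|z'-z\|^2$ for all $z,z'$ and all $\xi\in\partial h(z)$. In particular, if $z^*$ minimizes $h$, then

$$h(z^*)\le h(z)-\frac{\upsilon}{2}\|z-z^*\|^2\quad\text{for all } z. \tag{3}$$

Let $\phi$ be a differentiable convex function with convex parameter $\upsilon_\phi$ and $L_\phi$-Lipschitz gradient. Its Bregman distance $B_\phi(z,z')=\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle$ satisfies

$$\frac{\upsilon_\phi}{2}\|z-z'\|^2\le B_\phi(z,z')\le\frac{L_\phi}{2}\|z-z'\|^2. \tag{4}$$

Next, for a nonconvex function, $\partial$ denotes the limiting subdifferential. We need it only for sums $F+H$, with $F$ proper closed convex and $H$ continuously differentiable. In this case [12, Exercise 8.8 and Proposition 8.12]

$$\partial(F+H)(z)=\partial F(z)+\nabla H(z). \tag{5}$$

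**Definition 1** A triple $(x^*,y^*,\lambda^*)$ is a *critical point* of problem (1) if

$$A^T\lambda^*\in\partial f_1(x^*)-\partial f_2(x^*),\qquad B^T\lambda^*=\nabla g(y^*),\qquad Ax^*+By^*=b. \tag{6}$$

**Definition 2** A proper lower semicontinuous function $h$ is a *KL function* if every $\bar z$ with $\partial h(\bar z)\ne\emptyset$ admits an open neighborhood $U$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi$ is $C^1$ on $(0,\eta)$ with $\varphi'>0$, and

$$\varphi'(h(z)-h(\bar z))\operatorname{dist}(0,\partial h(z))\ge1\quad\text{whenever } z\in U \text{ and } 0<h(z)-h(\bar z)<\eta.$$

Last, we prove the convergence principle. Its telescoping step is that of [1,9], and its covering step is that of [5, Lemma 6].

**Lemma 1** *Let $h=F+H$ be a KL function, with $F$ proper closed convex and $H$ continuously differentiable. Let $\{z_k\}$ be a bounded sequence along which $h$ is finite and nonincreasing, and put $\delta_k=\sqrt{h(z_k)-h(z_{k+1})}$. Suppose that there are $C>0$ and $v_k\in\partial h(z_k)$ with $\|v_k\|\le C\delta_k$ for all $k$. Then $0\in\partial h(\bar z)$ at every cluster point $\bar z$ of $\{z_k\}$, and $\sum_k\delta_k<\infty$.*

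*Proof* Being lower semicontinuous, $h$ is bounded below on bounded sets. Hence $h(z_k)$ decreases to a finite limit $\Lambda$, and $v_k\to0$. By (5), for every $z$,

$$F(z)\ge h(z_k)-H(z_k)+\langle v_k-\nabla H(z_k),z-z_k\rangle .$$

Along a subsequence converging to $\bar z$, this becomes

$$F(z)\ge\Lambda-H(\bar z)-\langle\nabla H(\bar z),z-\bar z\rangle .$$

Taking $z=\bar z$ gives $h(\bar z)\ge\Lambda$, and lower semicontinuity gives the reverse inequality. So $h(\bar z)=\Lambda$, and the last display says that $0\in\partial h(\bar z)$.

Cover the compact set of cluster points by finitely many of the neighborhoods in Definition 2. Let $\eta$ be the smallest of the associated numbers, and let $\varphi$ be the sum of the associated functions on $[0,\eta)$. For all large $k$, the point $z_k$ lies in one of these neighborhoods and $\varepsilon_k:=h(z_k)-\Lambda<\eta$. If $\delta_k>0$, then $\varepsilon_k>0$, so the KL inequality gives $C\delta_k\varphi'(\varepsilon_k)\ge1$. By concavity,

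$$\delta_k\le C\varphi'(\varepsilon_k)\,\delta_k^2=C\varphi'(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\le C\big(\varphi(\varepsilon_k)-\varphi(\varepsilon_{k+1})\big). \tag{7}$$

If $\delta_k=0$, the two ends of (7) both vanish. Summing over $k$ and using $\varphi\ge0$ finishes the proof. □

## 3 Hybrid Bregman alternating direction method of multipliers

We now recall the setting and the method of [14], in the notation used there.

**Assumption 1**

(a) The functions $f_1,f_2:\mathbb R^{n_1}\to\mathbb R$ are convex, and hence continuous.

(b) The function $g:\mathbb R^{n_2}\to\mathbb R$ is convex and differentiable, and $\nabla g$ is $L_g$-Lipschitz.

(c) The kernels $\phi:\mathbb R^{n_1}\to\mathbb R$ and $\psi:\mathbb R^{n_2}\to\mathbb R$ are convex and differentiable, with convex parameters $\upsilon_\phi,\upsilon_\psi\ge0$. Their gradients are Lipschitz with constants $L_\phi$ and $L_\psi$.

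(d) For some $\eta_0>0$, we have $\|B^T\lambda\|^2\ge\eta_0\|\lambda\|^2$ for all $\lambda\in\mathbb R^m$.

Fix $\beta>0$, $r\ge0$ and $\alpha_{\max}\ge0$. Let $\theta_1$ and $\theta_2$ be the convex parameters of $f_1+\frac\beta2\|A\cdot\|^2+\phi$ and $g+\frac\beta2\|B\cdot\|^2+\psi$, respectively. Set

$$\begin{aligned}
&\eta_1=\begin{cases}2(L_g+L_\psi)^2/\eta_0,&L_\psi\ne0,\\ L_g^2/\eta_0,&L_\psi=0,\end{cases}
&&\eta_2=\frac{2L_\psi^2}{\eta_0},\\
&b_1=\frac{\theta_2+\upsilon_\psi}{2}-\frac{\eta_1+\eta_2}{\beta},
&&b_2=\frac{\theta_1-L_\phi\alpha_{\max}^2}{2},
\end{aligned} \tag{8}$$

and

$$\tilde L_\beta(\xi,x,y,\lambda)=f_1(x)+f_2^*(\xi)-\langle\xi,x\rangle+g(y)-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2. \tag{9}$$

**Algorithm 1** (Hybrid Bregman ADMM [14]) Choose parameters with $b_1>0$ and $b_2>0$, and a starting point $(\xi_0,x_0,y_0,\lambda_0)$. Put $x_{-1}=x_0$. For $k=0,1,\dots$, pick $\alpha_k\in[0,\alpha_{\max}]$, put $u_k=x_k+\alpha_k(x_k-x_{k-1})$, and compute

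$$\xi_{k+1}\in\arg\min_\xi\ f_2^*(\xi)-\langle x_k,\xi\rangle+\frac r2\|\xi-\xi_k\|^2, \tag{10a}$$

$$x_{k+1}=\arg\min_x\ \tilde L_\beta(\xi_{k+1},x,y_k,\lambda_k)+B_\phi(x,u_k), \tag{10b}$$

$$y_{k+1}=\arg\min_y\ \tilde L_\beta(\xi_{k+1},x_{k+1},y,\lambda_k)+B_\psi(y,y_k), \tag{10c}$$

$$\lambda_{k+1}=\lambda_k-\beta(Ax_{k+1}+By_{k+1}-b). \tag{10d}$$

**Remark 1** (i) For $r>0$, (10a) is a proximal step. For $r=0$, it selects an arbitrary element of $\partial f_2(x_k)$. In both cases $f_2^*(\xi_k)$ is finite for $k\ge1$.

(ii) Up to affine terms, the objectives of (10b) and (10c) are the two functions that define $\theta_1$ and $\theta_2$. Their convex parameters are therefore $\theta_1$ and $\theta_2$ for every $k$, as in [14]. Both are positive, because $b_2>0$, $b_1>0$ and $\theta_2\ge\upsilon_\psi$.

## 4 Convergence analysis

In this section Assumption 1 holds, $b_1,b_2>0$, and the iterates are those of Algorithm 1. We write

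$$\omega_k=(x_k,y_k,\lambda_k),\qquad w_k=(\xi_k,x_k,y_k,\lambda_k),\qquad \Delta x_k=x_k-x_{k-1},$$

and use $\Delta$ in the same way for the other variables. The potential function of [14] is

$$\Theta(\xi,x,\tilde x,y,\tilde y,\lambda)=\tilde L_\beta(\xi,x,y,\lambda)+\frac{\theta_1}{2}\|x-\tilde x\|^2+\frac{\eta_2}{\beta}\|y-\tilde y\|^2. \tag{11}$$

It is the sum of the proper closed convex function $f_2^*(\xi)+f_1(x)$ and a continuously differentiable function. We only evaluate it where $\tilde y=y$. There, with $\mu=\lambda-\beta(Ax+By-b)$, formula (5) gives

$$\partial\Theta(\xi,x,\tilde x,y,y,\lambda)=\begin{pmatrix}\partial f_2^*(\xi)-x\\ \partial f_1(x)-\xi-A^T\mu+\theta_1(x-\tilde x)\\ \theta_1(\tilde x-x)\\ \nabla g(y)-B^T\mu\\ 0\\ b-Ax-By\end{pmatrix}. \tag{12}$$

After $\lambda_k$ is eliminated by (10d), the optimality conditions of (10a)–(10c) read

$$x_k-r\Delta\xi_{k+1}\in\partial f_2^*(\xi_{k+1}), \tag{13a}$$

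$$\xi_{k+1}+A^T\lambda_{k+1}+\beta A^TB\Delta y_{k+1}+\nabla\phi(u_k)-\nabla\phi(x_{k+1})\in\partial f_1(x_{k+1}), \tag{13b}$$

$$B^T\lambda_{k+1}=\nabla g(y_{k+1})+\nabla\psi(y_{k+1})-\nabla\psi(y_k). \tag{13c}$$

We start with an energy whose decrease controls the steps into and out of the $k$th iterate. For $k\ge1$, let

$$a_k=\frac{L_\phi\alpha_{\max}^2}{2}\|\Delta x_k\|^2+\frac{\eta_2}{\beta}\|\Delta y_k\|^2,\qquad s_k=\frac{b_2}{2}\|\Delta x_k\|^2+\frac{b_1}{2}\|\Delta y_k\|^2,$$

and define $E_k=\tilde L_\beta(w_k)+a_k+s_k$.

**Lemma 2** *For every $k\ge1$,*

$$\|\Delta\lambda_{k+1}\|^2\le\eta_1\|\Delta y_{k+1}\|^2+\eta_2\|\Delta y_k\|^2, \tag{14}$$

$$E_k-E_{k+1}\ge s_k+s_{k+1}+\frac r2\|\Delta\xi_{k+1}\|^2. \tag{15}$$

*Proof* Subtracting (13c) at two consecutive indices and using Assumption 1 (b)–(d), we get

$$\sqrt{\eta_0}\,\|\Delta\lambda_{k+1}\|\le\|B^T\Delta\lambda_{k+1}\|\le(L_g+L_\psi)\|\Delta y_{k+1}\|+L_\psi\|\Delta y_k\|.$$

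Squaring gives (14), where we use $(p+q)^2\le2p^2+2q^2$ if $L_\psi\neq0$.

Now follow $\tilde L_\beta$ through the four updates:

$$\begin{aligned}
\tilde L_\beta(\xi_{k+1},x_k,y_k,\lambda_k)-\tilde L_\beta(w_k)&\le-\tfrac r2\|\Delta\xi_{k+1}\|^2,\\
\tilde L_\beta(\xi_{k+1},x_{k+1},y_k,\lambda_k)-\tilde L_\beta(\xi_{k+1},x_k,y_k,\lambda_k)&\le\tfrac{L_\phi\alpha_{\max}^2}{2}\|\Delta x_k\|^2-\tfrac{\theta_1}{2}\|\Delta x_{k+1}\|^2,\\
\tilde L_\beta(\xi_{k+1},x_{k+1},y_{k+1},\lambda_k)-\tilde L_\beta(\xi_{k+1},x_{k+1},y_k,\lambda_k)&\le-\tfrac{\theta_2+\upsilon_\psi}{2}\|\Delta y_{k+1}\|^2,\\
\tilde L_\beta(w_{k+1})-\tilde L_\beta(\xi_{k+1},x_{k+1},y_{k+1},\lambda_k)&=\tfrac1\beta\|\Delta\lambda_{k+1}\|^2.
\end{aligned}$$

The first line compares $\xi_{k+1}$ with $\xi_k$ in (10a). The second and third apply (3) to (10b) at $x_k$ and to (10c) at $y_k$, and then use (4) and $\|x_k-u_k\|\le\alpha_{\max}\|\Delta x_k\|$. The fourth follows from (10d). Adding the four lines and inserting (14) and (8) yields

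$$\tilde L_\beta(w_{k+1})-\tilde L_\beta(w_k)\le a_k-a_{k+1}-2s_{k+1}-\frac r2\|\Delta\xi_{k+1}\|^2,$$

which is (15). □

Put $\delta_k=\sqrt{E_k-E_{k+1}}$. We call a quantity $O(\delta_k)$ if its norm is at most $C\delta_k$ for all $k\ge1$, with $C$ independent of $k$. Since $b_1,b_2>0$, Lemma 2 shows that

$$\Delta x_k,\quad\Delta x_{k+1},\quad\Delta y_{k+1},\quad\Delta\lambda_{k+1},\quad r\Delta\xi_{k+1}\quad\text{are all } O(\delta_k). \tag{16}$$

We come to the key step, which raises the new iterate $w_{k+1}$ to the old level $E_k$. Recall that $\theta_1>0$. Fix a unit vector $e\in\mathbb R^{n_1}$, and define $t_k\ge0$ and $z_k$ by

$$\frac{\theta_1}{2}t_k^2=E_k-\tilde L_\beta(w_{k+1})=\delta_k^2+a_{k+1}+s_{k+1}, \tag{17}$$

$$z_k=(\xi_{k+1},\ x_{k+1},\ x_{k+1}-t_ke,\ y_{k+1},\ y_{k+1},\ \lambda_{k+1}).$$

**Proposition 1** *For $k\ge1$ we have $\Theta(z_k)=E_k$ and $t_k=O(\delta_k)$. Moreover, there are $v_k\in\partial\Theta(z_k)$ with $v_k=O(\delta_k)$.*

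*Proof* The identity follows from (11) and (17), and the bound on $t_k$ follows from (16) and (17). At $z_k$, (10d) gives $\mu=\lambda_{k+1}+\Delta\lambda_{k+1}$. Substituting (13a)–(13c) into (12), we find

$$v_k:=\begin{pmatrix}-\Delta x_{k+1}-r\Delta\xi_{k+1}\\ \beta A^TB\Delta y_{k+1}+\nabla\phi(u_k)-\nabla\phi(x_{k+1})-A^T\Delta\lambda_{k+1}+\theta_1t_ke\\ -\theta_1t_ke\\ \nabla\psi(y_k)-\nabla\psi(y_{k+1})-B^T\Delta\lambda_{k+1}\\ 0\\ \Delta\lambda_{k+1}/\beta\end{pmatrix}\in\partial\Theta(z_k).$$

The maps $\nabla\phi$ and $\nabla\psi$ are Lipschitz, and $u_k-x_{k+1}=\alpha_k\Delta x_k-\Delta x_{k+1}$. Hence every entry is $O(\delta_k)$ by (16) and the bound on $t_k$. □

Proposition 1 and (16) together give (2), and the convergence theorem follows.

**Theorem 1** ([14, Theorem 2]) *Let Assumption 1 hold, let $b_1>0$ and $b_2>0$, and let $\omega_k=(x_k,y_k,\lambda_k)$ be generated by Algorithm 1. If $\{\omega_k\}$ is bounded and $\Theta$ is a KL function, then*

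$$\sum_{k=0}^\infty\|\omega_{k+1}-\omega_k\|<\infty,$$

*and $\{\omega_k\}$ converges to a critical point of problem (1).*

*Proof* Since $\partial f_1$ maps bounded sets to bounded sets, (13b) shows that $\{\xi_k\}$ is bounded. Thus $\{w_k\}$ is bounded, and the lower semicontinuous function $\tilde L_\beta$ is bounded below along it. As $E_k\le E_1$, (17) shows that $\{t_k\}$ is bounded, and so is $\{z_k\}$.

By Lemma 2 and Proposition 1, Lemma 1 applies to $h=\Theta$ and $\{z_k\}_{k\ge1}$. Therefore $\sum_k\delta_k<\infty$. By (16), $\{\omega_k\}$ has finite length, so it has a limit $(x^*,y^*,\lambda^*)$.

Let $\xi^*$ be a cluster point of $\{\xi_k\}$. Since $t_k\to0$, the point $z^*=(\xi^*,x^*,x^*,y^*,y^*,\lambda^*)$ is a cluster point of $\{z_k\}$, and Lemma 1 gives $0\in\partial\Theta(z^*)$. The last row of (12) yields $Ax^*+By^*=b$, so $\mu=\lambda^*$. The first, second and fourth rows then give

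$$\xi^*\in\partial f_2(x^*),\qquad A^T\lambda^*\in\partial f_1(x^*)-\xi^*,\qquad B^T\lambda^*=\nabla g(y^*).$$

This proves (6). □

**Remark 2** (i) In [14, Theorem 2] the limit is called a critical point of the augmented Lagrangian $L_\beta$. That phrase refers to conditions (6), as the proof of [14, Proposition 6 (ii)] shows. Theorem 1 thus has the same hypotheses and the same conclusion.

(ii) The energy $E_k$ is only a sequence of numbers, and its weights differ from those in $\Theta$. Proposition 1 realizes it as a sequence of values of $\Theta$ itself, so no KL property is needed for a reweighted function.

(iii) The same $\delta_k$ measures the step, the subgradient and the decrease. For this reason the single line (7) replaces the recursions (40)–(46) of [14] and their summation. The cases of finite termination, $r=0$ and $r>0$, which are separate there, need no separate analysis here.
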